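# Learning an Arrival Simulator for All Single-Class Markovian Queueing Networks: A Quadratic Law in the Traffic Volume

Claude

*Autonomous unpublished manuscript*

**Abstract.** An arrival simulator is built to be run through queues, often queues that have not yet been designed. We determine how much data this requires. We observe $n$ independent days of interval counts from a doubly stochastic Poisson model with $p\ge5$ periods. The random mean counts have an arbitrary joint law on $[0,M]^p$, where $M\ge\log p$, and $A=pM$ is the peak daily volume. The simulator must be accurate simultaneously for all single-class Markovian queueing networks, of any size, with time-varying staffing, routing, blocking and abandonment.

For the distributions of customer counts in such networks, the minimax Kolmogorov error is $\min\{1,A/\sqrt n\}$ up to a factor $O(\sqrt{\log A})$. Thus about $A^2/\varepsilon^2$ days are necessary and sufficient for a small error $\varepsilon$, with no further dependence on $p$. For expected counts divided by $A$, the minimax error lies between $\psi_{p-1}$ and $\psi_p$ up to factors $A^{o(1)}$, where $\psi_d=\min\{n^{-1/d},A^{1-2/d}n^{-1/2}\}$. We also show that these expected counts control the normalized Wasserstein distance between two such models, up to an additive term $A^{-2/(p+1)}$ and a factor $A^{o(1)}$. The proofs treat queueing networks as comparator circuits.

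## 1. Introduction

Call centers, hospitals and logistics systems are planned by feeding simulated demand into models of their operations. The demand model is usually fitted once and then used to compare many staffing plans, routing rules and layouts. These designs are chosen after the data are seen, and often by optimizing against the simulator. A guarantee for the simulator should therefore hold for all candidate systems at once.

A standard demand model is the *doubly stochastic Poisson process* (DSPP), whose arrival rates are random and dependent across the periods of a day (Oreshkin et al. 2016). Zheng, Zheng and Zhu (2020) generate the rates with a neural network and fit the simulator by Wasserstein training. They prove an error bound of order $n^{-1/p}(\log n)^2$ for $n$ days and $p$ periods. They validate the simulator by *run-through-queue* experiments, an idea they attribute to Glynn, and they describe agreement in such experiments as a necessity check. They close by suggesting that the Wasserstein distance be replaced with a metric tailored to downstream tasks, such as output quantiles.

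We study the task metric whose discriminators are the queueing networks themselves, and we obtain three results.

First, networks of unlimited size have limited statistical complexity. For single-class Markovian networks and peak daily volume $A$, all output distributions can be learned to a small accuracy $\varepsilon$ from $O(A^2\log A/\varepsilon^2)$ days. Every method needs order $A^2/\varepsilon^2$ days, already with five periods.

Second, a similar threshold governs the coarser goal of predicting expected counts as a fraction of $A$. For fixed $p$ and large $A$, this goal is as hard as Wasserstein estimation below about $A^{2p/(p+1)}$ days. It is polynomially easier once $n$ exceeds $A^2$ by a power of $A$.

Third, run-through-queue experiments over all such networks are also a sufficient check. They certify closeness in Wasserstein distance down to an explicit resolution.

There are two challenges. For the upper bounds, there is no finite parameter count to exploit. For the lower bounds, a queueing network cannot copy a customer, and an extra arrival can never lower a count. Nevertheless we need networks that steer a large share of the traffic according to an arbitrary table of nearly $A^2$ bits.

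Input uncertainty in simulation is usually analyzed for a fixed performance measure (Lam 2016). Generalization bounds for restricted discriminators (Arora et al. 2017, Bai et al. 2019) grow with the number of parameters, which is unbounded here. Huang et al. (2026) study Wasserstein rates for point processes, which concern all Lipschitz tests.

Our tools come from circuit complexity. The counting argument in Lemma 1 is that of Gál and Robere (2020) for comparator circuits (Mayr and Subramanian 1992). That many copies of a function can be cheap per copy was shown by Potechin (2017), Robere and Zuiddam (2021), and Cook and Mertz (2024). We need this with an essentially optimal number of copies. We combine the induced matchings of Ruzsa and Szemerédi (1978), built on the spheres of Behrend (1946), with polynomial self-reduction (Beaver and Feigenbaum 1990) and the slice technique of Berkowitz (1982). Assadi et al. (2017) used induced matchings in a related way for streaming lower bounds. To our knowledge, minimax bounds over queueing networks of unrestricted size have not been obtained before.

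## 2. Model Setup

A day has $p$ periods. Let $\boldsymbol\Lambda$ be a random vector in $[0,M]^p$. Given $\boldsymbol\Lambda$, the interval counts $\mathbf X=(X_1,\dots,X_p)$ are independent Poisson variables with means $\Lambda_1,\dots,\Lambda_p$. Let $\mathcal P$ be the set of all laws of $\mathbf X$ obtained in this way, and put $A=pM$.

The data are $n$ independent copies of $\mathbf X$ with unknown law $\mu\in\mathcal P$. Their empirical law is $\hat\mu_n$. A *simulator* is any data-dependent law on $\mathbb Z_+^p$ with finite mean. When a count vector is run through a queue, the $X_t$ arrivals of period $t$ receive independent uniform epochs in that period.

We write $c,C$ for positive absolute constants that may change from line to line. The notation $x\wedge u$ denotes coordinatewise truncation at $u$.

## 3. Queueing Networks as Discriminators

### 3.1. Modeling Framework: Service Networks and Their Distances

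A *service network* has finitely many stations $v$, with queue lengths $Q_v$ and a fixed initial state. It runs over a finite horizon, which may extend beyond the last period. It follows two rules.

1. Each position $(v,j)$, $j\ge1$, has an independent Poisson clock with a bounded time-varying rate. If the clock rings while $Q_v\ge j$, one customer leaves $v$.
2. A customer who arrives, or who leaves a station, independently draws a list $(v_1,j_1),(v_2,j_2),\dots$ and a default station. The law of this draw may depend on the time and on the position just left. The customer joins the first $v_i$ with $Q_{v_i}<j_i$, or the default station if there is none.

For example, clocks of one rate on positions $j\le s(\tau)$ and of another rate above them give a many-server queue with staffing $s(\tau)$ and abandonment. The lists describe Markov routing, overflow, blocking, balking and joining the shortest queue. Stations without active clocks collect completed or lost customers. The class includes time-varying Jackson networks with abandonment and retrials, as in Mandelbaum et al. (1998).

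Position $(v,j)$ is *occupied* if $Q_v\ge j$. A *count* $Z$ is the number of occupied positions in a specified set at a specified time. Examples are the number waiting, the number served so far and the number lost so far. Taking suprema over all counts of all service networks, define

$$
d_{\rm law}(\mu,\nu)=\sup_{Z,\,j}\big|\mathbb P_\mu(Z\ge j)-\mathbb P_\nu(Z\ge j)\big|,
\qquad
d_{\rm mean}(\mu,\nu)=\frac1A\sup_Z\big|\mathbb E_\mu Z-\mathbb E_\nu Z\big|.
$$

The first distance controls tail probabilities and quantile levels. The second also controls time integrals of counts, such as expected total waiting time. For comparison, let $W$ be the Wasserstein distance with cost $\|x-y\|_1/A$.

### 3.2. Modeling Framework: Slot Networks

A *slot* holds zero or one customer. A *slot network* has input slots $(t,j)$ with initial contents $\mathbf 1\{x_t\ge j\}$, and other slots with fixed initial contents. It performs a fixed finite sequence of *moves*.

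A move transfers a customer from one specified slot to another if the first is occupied and the second is empty. It therefore acts on the two contents as the comparator

$$
(\alpha,\beta)\longmapsto(\alpha\wedge\beta,\ \alpha\vee\beta).
$$

The output $F(x)$ is the final number of customers in a fixed finite set of slots. Let $\mathcal F$ be the class of all outputs.

**Proposition 1.** *The distances $d_{\rm law}$ and $d_{\rm mean}$ are unchanged if $Z$ ranges instead over $F(\mathbf X)$, $F\in\mathcal F$.*

Moves are monotone and conserve customers. An extra arrival therefore changes the final content of exactly one slot. Hence every $F\in\mathcal F$ is 1-Lipschitz for $\|\cdot\|_1$, and $d_{\rm mean}\le W$.

## 4. Statistical Theory of Run-Through-Queue Distances

### 4.1. Assumptions and Theorem Statements

**Assumption 1.** $p\ge5$ and $M\ge\log p$.

This assumption is in force throughout. No smoothness or dependence structure is imposed on $\boldsymbol\Lambda$. Define the minimax risk

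$$
R_{\rm law}=\inf_{\hat\mu}\sup_{\mu\in\mathcal P}\mathbb E\,d_{\rm law}(\hat\mu,\mu),
$$

where the infimum is over all simulators. Define $R_{\rm mean}$ and $R_W$ in the same way.

**Theorem 1.** *Under Assumption 1, for every $n\ge1$,*

$$
c\min\Big\{1,\frac A{\sqrt n}\Big\}\ \le\ R_{\rm law}\ \le\ \min\Big\{1,\ CA\sqrt{\frac{\log A}{n}}\Big\}.
$$

*The upper bound holds for $\hat\mu_n$.*

For expected counts, put

$$
\kappa=e^{\sqrt{\log A\,\log\log A}},\qquad D=\min\{n,A^2\},\qquad
\psi_d=\frac{D^{1/2-1/d}}{\sqrt n}=\min\Big\{n^{-1/d},\frac{A^{1-2/d}}{\sqrt n}\Big\}.
$$

Every fixed power of $\kappa$ is $A^{o(1)}$ as $A\to\infty$.

**Theorem 2.** *Under Assumption 1, for every $n\ge1$,*

$$
\kappa^{-C}\,\psi_{p-1}\ \le\ R_{\rm mean}\ \le\ C\sqrt{\log A}\;\psi_p .
$$

*The upper bound holds for $\hat\mu_n$.*

**Theorem 3.** *Under Assumption 1, for all $\mu,\nu\in\mathcal P$,*

$$
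d_{\rm mean}(\mu,\nu)\ \le\ W(\mu,\nu)\ \le\ \kappa^{C}\Big(d_{\rm mean}(\mu,\nu)+A^{-2/(p+1)}\Big).
$$

**Corollary 1.** *Fix $p\ge5$ and $\alpha>0$. Let $n=\lceil A^\alpha\rceil$ and $A\to\infty$.*

*(a) If $\alpha<2p/(p+1)$, then both $R_{\rm mean}$ and $R_W$ equal $n^{-1/p+o(1)}$.*

*(b) If $\alpha>2$, then $R_{\rm mean}/R_W\le A^{-(\min\{\alpha,p/2\}-2)(1/2-1/p)+o(1)}$.*

### 4.2. Implications

Theorem 1 shows that the data requirement is set by the traffic volume. Beyond five periods, refining the time grid at fixed $A$ does not change it, up to a logarithm. The guarantee covers networks chosen after the data are seen, however many stations and staffing changes they have.

Theorem 2 shows that the exponent 2 does not come only from tracking single customers. Fix $\delta>0$ and ask for accuracy $A^{-\delta}$ in $d_{\rm mean}$. Then $CA^{2+2\delta}\log A$ days suffice. If $p\ge1+3/\delta$ and $A$ is large in terms of $\delta$, more than $A^2$ days are necessary.

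The upper bounds transfer to doubly stochastic simulators. Let $d$ be either queueing distance, and let $\mu_g$ be the count law produced by a generator $g$. If $\hat g$ minimizes $d(\mu_g,\hat\mu_n)$ over any generator class, the triangle inequality gives

$$
d(\mu_{\hat g},\mu)\le\inf_g d(\mu_g,\mu)+2\,d(\hat\mu_n,\mu).
$$

**Remark 1.** The bounds in Theorem 1 differ by a factor $O(\sqrt{\log A})$. Those in Theorem 2 differ by at most $A^{2/(p(p-1))+o(1)}$. We do not close these gaps. Because of the factor $\kappa^{-C}$, Theorem 2 gives no lower bound at a fixed accuracy as $A\to\infty$.

**Remark 2.** The lower bounds are worst-case statements, and the networks that prove them are large and specially designed. We make no claim about the cost of computing either distance. Customer classes and non-exponential service times are outside the model.

## 5. Challenges in Constructing Hard Networks

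The lower bound in Theorem 1 stores a table in the moves between two groups of slots. One group holds a single customer and the other a single vacancy. Whether the customer moves reveals one entry of the table.

This changes the output by only one customer, which is too little for Theorems 2 and 3. Repeating the construction $r$ times leaves $A/r$ input slots for each repetition, and the table shrinks to about $(A/r)^2$ entries. The next result avoids this loss. A *literal* is an input bit or its complement.

**Proposition 2.** *Let $m\ge2$ and $r\ge2^m$ be integers. For every Boolean function $b$ of $2m$ bits, there is a sequence of moves on at most $r\,2^{C\sqrt{m\log m}}$ slots after which $r$ specified slots all hold $b$. Each slot initially holds a literal or a constant, and these initial contents do not depend on $b$.*

The counting argument of Lemma 1 shows that some $b$ needs $2^{m-o(m)}$ slots even for one copy. In the worst case, therefore, $2^m$ copies cost little more than one.

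## 6. Conclusion

For doubly stochastic interval counts and single-class Markovian networks, learning all output distributions takes a number of days that is quadratic in the peak volume, up to a logarithm. For expected counts, a task-specific metric improves on the Wasserstein distance only when the sample size approaches or exceeds that scale. It remains open whether a polynomial bound independent of network size holds for general service times with time-invariant routing.

# Appendix

A *stack of height $y$* is a sequence of slots holding $\mathbf 1\{y\ge1\},\mathbf 1\{y\ge2\},\dots$. Bubble sort turns any finite set of slots into a stack whose height is their total content. Comparing two stacks level by level produces stacks whose heights are the minimum and the maximum of the original heights.

## EC.1. Proof of Proposition 1

Fix a service network and first replace $\mathbf X$ by $\mathbf X\wedge u$. The number of customers is then bounded by some integer $N$. Represent station $v$ by a stack of height $Q_v$ with $N$ slots.

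Draw in advance the epochs of all $pu$ potential arrivals, the rings of all clocks with $j\le N$, and a routing list for each of these events. There are almost surely finitely many events, and they are independent of $\mathbf X$.

At each event, move the content of the relevant input or station slot to a fresh empty slot, and sort the station stacks. From the fresh slot, attempt moves to $(v_1,j_1\wedge N),(v_2,j_2\wedge N),\dots$, omitting repetitions. Then attempt a move to slot $N$ of the default station, and sort again. Slot $(v,j)$ is empty exactly when $Q_v<j$, so this reproduces the service network.

Given the advance draws, every count thus equals $F(\mathbf X)$ for some $F\in\mathcal F$. Average over the draws and let $u\to\infty$. Counts are bounded by $\|\mathbf X\|_1$ plus a constant, so dominated convergence applies. The suprema over counts are therefore at most those over $\mathcal F$.

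Conversely, a slot network uses finitely many slots. Make each one a station. Route the arrivals of period $t$ to the first empty station among $(t,1),\dots,(t,u)$, for a large enough $u$, and otherwise to a sink.

After the last period, give each move $v\to v'$ its own time window. In that window only the clock of $(v,1)$ runs, with list $(v',1)$ and default $v$. The first ring performs the move, and later rings change nothing. Letting the rates tend to infinity proves the reverse inequalities. ∎

## EC.2. Upper Bounds in Theorems 1 and 2

### EC.2.1. Counting the Discriminators

**Lemma 1.** *Let $u\ge1$ be an integer and $\ell=pu$. Up to additive constants, $\mathcal F$ has at most $\ell^{\ell^2}$ distinct restrictions to $\{0,\dots,u\}^p$.*

*Proof* (after Gál and Robere 2020). Identify the content of a slot with the set of inputs in the box for which it is occupied. Initially, all but $\ell$ of these sets are empty or the whole box. We track the other $\ell$ sets.

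A move replaces $S,T$ by $S\cap T,S\cup T$. If $S$ and $T$ are comparable under inclusion, this at most exchanges them. Otherwise both sets are tracked, and we call the move *effective*.

Consider an effective move and a third set $R$. If $R$ is comparable with one of $S,T$, it is comparable with at least one of $S\cap T,S\cup T$. If it is comparable with both, then $R\subseteq S\cap T$ or $R\supseteq S\cup T$, so it is comparable with both new sets. The two new sets are comparable with each other. Each effective move thus strictly reduces the number of incomparable tracked pairs, and there are at most $\binom\ell2$ effective moves.

The output is a constant plus the sum of the indicators of some tracked sets. The number of possibilities is at most

$$
2^\ell\Big(1+\binom\ell2\Big)^{\binom\ell2}\le\ell^{\ell^2}.\qquad∎
$$

We also use a standard consequence of symmetrization and the sub-Gaussian maximal inequality (Boucheron et al. 2013). If $\mathcal H$ is finite and $|f|\le H$ for all $f\in\mathcal H$, then

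$$
\mathbb E\max_{f\in\mathcal H}|(\hat\mu_n-\mu)f|\le2\|H\|_{L^2(\mu)}\sqrt{\frac{2\log(2|\mathcal H|)}n}. \tag{1}
$$

### EC.2.2. Truncation Error

Let $L$ be the power of two in $[8M,16M)$. Put $u_j=2^jL-1$ and $\bar x=x\wedge u_0$. We have $\mathbb Ee^{X_t}\le e^{2M}$, $p\le e^M$, and $y^2\le e^y$ for $y\ge0$. Hence

$$
\Big\|\sum_t(X_t-u_j)_+\Big\|_{L^2}\le p\,e^{M-u_j/2}\le2e^{-2^{j+1}}. \tag{2}
$$

Write

$$
F(x)-F(\bar x)=\sum_{j\ge0}\big[F(x\wedge u_{j+1})-F(x\wedge u_j)\big].
$$

The $j$th term has envelope $\sum_t(x_t-u_j)_+$. By Lemma 1, it ranges over a class of log-cardinality at most $C4^jA^2\log(2^jA)$. Summing (1) over $j$ gives

$$
\mathbb E\sup_{F\in\mathcal F}\big|(\hat\mu_n-\mu)[F(x)-F(\bar x)]\big|\le CA\sqrt{\frac{\log A}n}. \tag{3}
$$

Each indicator $\mathbf 1\{F\ge j\}$ belongs to $\mathcal F$, since we can sort the output slots and keep one of them. For $\{0,1\}$-valued $F$, apply (1) and Lemma 1 to the functions $F(\bar x)$ with envelope 1. Together with (3), this proves the upper bound in Theorem 1.

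### EC.2.3. Decomposition of Error and Balancing

We use a dyadic decomposition in the manner of Dudley (1969). Choose $J$ with $2^J\le D^{1/p}<2^{J+1}$. Then $2^J\le A^{2/p}\le2M\le L$. Let $\pi_ix$ round each coordinate of $\bar x$ down to a multiple of $L2^{-i}$. Since $\pi_0x=0$,

$$
F(\bar x)-F(0)=\sum_{i=1}^J\big[F(\pi_ix)-F(\pi_{i-1}x)\big]+\big[F(\bar x)-F(\pi_Jx)\big].
$$

The $i$th summand is bounded by $pL2^{-i}$ and depends only on $\pi_ix$, which takes at most $2^{ip}$ values. By Cauchy–Schwarz, the empirical law of $\pi_i\mathbf X$ has expected $\ell_1$ error at most $\sqrt{2^{ip}/n}$. The sum therefore contributes at most

$$
\sum_{i=1}^J pL\,2^{-i}\sqrt{2^{ip}/n}\le CA\psi_p
$$

to the expected supremum.

The last term is bounded by $CAD^{-1/p}$. By Lemma 1 and (1), it contributes at most

$$
CAD^{-1/p}\min\Big\{1,A\sqrt{\frac{\log A}n}\Big\}\le CA\sqrt{\log A}\;\psi_p .
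$$

Add (3), use $\psi_p\ge n^{-1/2}$, and divide by $A$. This proves the upper bound in Theorem 2. ∎

## EC.3. Discriminative Power of Slot Networks

A *wire* is the content of a slot, viewed as a Boolean function of the input. Wires cannot be copied, so we count every use of an initial wire.

### EC.3.1. Two Operations

**Translation.** Let $(\alpha_w)_{w\in\Gamma}$ be wires indexed by a finite abelian group. Let $\tau\in\Gamma$, and let $\xi$ be a bit. From $\alpha_w$, $\xi$ and $\bar\xi$, two moves produce both

$$
\alpha_w\wedge\xi\qquad\text{and}\qquad(\alpha_w\vee\xi)\wedge\bar\xi=\alpha_w\wedge\bar\xi .
$$

We can then form $(\alpha_w\wedge\bar\xi)\vee(\alpha_{w+\tau}\wedge\xi)=\alpha_{w+\xi\tau}$ for all $w$. Translating the array by $\sum_{i=1}^m\xi_i\tau_i$ therefore uses $2m|\Gamma|$ literals.

**Spreading.** A *ruler* for $y\in\{0,\dots,k-1\}$ consists of the wires $\mathbf 1\{y\ge u\}$ and $\mathbf 1\{y<u\}$ for $0\le u\le k$. Given a wire $\alpha$ and one ruler, sort $\alpha$ together with the wires $\mathbf 1\{y\ge u\}$, $1\le u<k$. This gives a stack of height $y+\alpha$. We can then produce either one of the following families, indexed by $0\le i<k$:

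$$
\begin{aligned}
\mathbf 1\{y+\alpha\ge i+1\}\wedge\mathbf 1\{y<i+1\}&=\alpha\wedge\mathbf 1\{y=i\},\\
\mathbf 1\{y+\alpha\ge i+1\}\vee\mathbf 1\{y<i\}&=\alpha\vee\mathbf 1\{y\ne i\}.
\end{aligned}\tag{4}
$$

### EC.3.2. Proof of Proposition 2

We prove a stronger statement, which allows two additional integer inputs.

**Lemma 2.** *Let $m\ge2$ and $r\ge2^m$. Let $b(z_1,z_2,\xi,\eta)$ be any Boolean function of $z_1,z_2\in\{0,\dots,k-1\}$ and $\xi,\eta\in\{0,1\}^m$. Then $r$ copies of $b$ can be produced from at most $r\,2^{C\sqrt{m\log m}}$ items. Each item is a literal of $(\xi,\eta)$, a constant, or a ruler for $z_1$ or $z_2$. The items do not depend on $b$, and no rulers are needed if $k=1$.*

*Proof. Step 1: reading a row of a table.* Let $N\ge2^m$, and let $T(z_1,z_2,\xi,\cdot)$ be an arbitrary row of $N$ bits. We show how to produce the whole row.

Put $h=\lceil\sqrt{\log_2N}\rceil+3$ and $V=\{0,\dots,2^h-1\}^h$. The squared Euclidean norm takes at most $h4^h\le8^h$ values on $V$. Some sphere therefore contains at least $2^{h(h-3)}\ge N$ points of $V$. Choose a set $U$ of $N$ such points and use it to index the row.

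Since $h^2\ge m$, we can read the bits of $\xi$ as binary digits of a point $v=v(\xi)\in V$. The map $\xi\mapsto v(\xi)$ is injective and has the form $\sum_i\xi_i\tau_i$.

Work in $\Gamma=(\mathbb Z/2^{h+1}\mathbb Z)^h$. For $v,v'\in V$ and $u\in U$,

$$
v'+u\in v+U\quad\text{and}\quad v'-u\in v-U\quad\Longrightarrow\quad v'=v. \tag{5}
$$

Indeed, write $v'+u=v+u_1$ and $v'-u=v-u_2$. Then $2u=u_1+u_2$ in $\Gamma$. The coordinates of both sides lie in $[0,2^{h+1}-2]$, so the equality holds in $\mathbb Z^h$. The three points lie on one sphere, so $u=u_1=u_2$, and $v'=v$ follows.

Translate two constant arrays to obtain $\mathbf 1\{w\in v+U\}$ and $\mathbf 1\{w\notin v-U\}$ for $w\in\Gamma$. Spread them by (4) into left and right slots with contents

$$
\begin{aligned}
\text{left }(w,i):&\quad \mathbf 1\{w\in v+U\}\wedge\mathbf 1\{z_1=i\},\\
\text{right }(w,j):&\quad \mathbf 1\{w\notin v-U\}\vee\mathbf 1\{z_2\ne j\}.
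\end{aligned}
$$

Spreading is omitted if $k=1$. For every $(i,j,\xi',u)$ with $T(i,j,\xi',u)=0$, perform a move from left slot $(v(\xi')+u,i)$ to right slot $(v(\xi')-u,j)$.

Left slots only lose customers and right slots only gain them. A move can therefore succeed only if its source was initially occupied and its target was initially empty. By (5), this forces $(i,j,\xi')=(z_1,z_2,\xi)$. The moves with these indices involve pairwise disjoint slots, so all of them succeed.

Left slot $(v+u,z_1)$ now holds $T(z_1,z_2,\xi,u)$, and the left slots with $i\ne z_1$ are empty. Take the OR over $i$ and translate back by $v$. The row now occupies fixed slots. We have used $2|\Gamma|$ constants, $6m|\Gamma|$ literals and at most $2|\Gamma|$ rulers, where

$$
\log_2|\Gamma|=h(h+1)=\log_2N+O(\sqrt{\log N}).
$$

*Step 2: extracting many copies of one entry.* Put $a=\lceil\sqrt{m\log_2m}\rceil$ and $d=\lceil m/a\rceil$. Let $\mathbb F$ be a field of characteristic two whose size $q$ satisfies $d2^a<q\le2d2^a$. Let $H\subset\mathbb F$ be an $\mathbb F_2$-subspace of dimension $a$. Choose an injective linear map $\eta\mapsto y(\eta)\in H^d$.

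For each $(z_1,z_2,\xi)$, interpolation on $H^d$ gives a polynomial $P$ on $\mathbb F^d$, of degree less than $2^a$ in each variable, such that

$$
P(y(\eta))=b(z_1,z_2,\xi,\eta)\quad\text{for all }\eta .
$$

Its total degree is at most $d(2^a-1)\le q-2$. Since $\sum_{t\in\mathbb F}t^i=0$ for $0\le i\le q-2$, we have $P(y)=\sum_{t\ne0}P(y+tw)$ for all $y,w\in\mathbb F^d$.

Let $T(z_1,z_2,\xi,\cdot)$ be $P$ followed by a fixed $\mathbb F_2$-linear map $\mathbb F\to\mathbb F_2$ that sends 1 to 1. Then

$$
b(z_1,z_2,\xi,\eta)=\bigoplus_{t\ne0}T\big(z_1,z_2,\xi,\,y(\eta)+tw\big)\qquad\text{for every }w\in\mathbb F^d. \tag{6}
$$

Recursive halving expresses the parity of $q-1$ bits by an AND/OR formula with at most $q^2$ leaves. Each leaf is one of the bits or its complement.

For each leaf, run Step 1 afresh with $N=q^d$ and with table $T$ or $1-T$, as required. Translate the resulting array, now indexed by $\mathbb F^d$, by $y(\eta)$. Since $w\mapsto tw$ is a bijection, this supplies a separate wire for that leaf for every $w$. Evaluate the formula once for each $w$. By (6), we obtain $q^d\ge2^m$ copies of $b$.

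The number of items is at most $Cmq^2|\Gamma|$. We have $\log_2q=O(\sqrt{m\log m})$ and

$$
\log_2N\le m+a+d\log_2(2d)=m+O(\sqrt{m\log m}).
$$

The number of items is therefore $2^{m+O(\sqrt{m\log m})}$. Repeat the construction $\lceil r/2^m\rceil$ times. Only the left-to-right moves depend on $b$. ∎

### EC.3.3. Removing the Complemented Inputs

Arrivals supply only wires that increase with the counts. Let $p'\ge5$ and $z\in\{0,\dots,k-1\}^{p'}$, and put $\sigma=\sum_tz_t$. A *pack* for $z$ consists of the wires $\mathbf 1\{z_t\ge u\}$ for $t\le p'$ and $1\le u<k$. A *slice* is a set $\{z:\sigma=s\}$.

For any Boolean function $\chi$ on $\{0,\dots,k-1\}$,

$$
z_t+\chi(z_t)=\chi(0)+\sum_{u=1}^{k-1}\big(1+\chi(u)-\chi(u-1)\big)\mathbf 1\{z_t\ge u\}.
$$

The coefficients lie in $\{0,1,2\}$. Constant wires are freely available, so we obtain the following facts.

* **(P1)** Two packs yield a stack of height $\sigma+\chi(z_t)$.
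* **(P2)** On the slice $\sigma=s$, two packs yield the wire $\chi(z_t)$. It is level $s+1$ of that stack.
* **(P3)** On the slice $\sigma=s$, one pack yields a ruler for $z_t$. Indeed, $z_t<u$ exactly when $\sum_{t'\ne t}z_{t'}\ge s-u+1$.

**Lemma 3.** *There is an integer $1\le B\le\kappa^C$ with the following property. Let $k\ge2$ be a power of two, let $r\le16A$ be a positive integer, and let $b$ be any Boolean function of $z$.*

*(a) If $r^2\ge4k^{p'-3}$, then for any fixed slice, $Br$ packs yield $r$ wires that equal $b(z)$ on that slice.*

*(b) If $r^2\ge4k^{p'-1}$, then $Br$ packs yield $r$ stacks that have height $\sigma+b(z)$ for every $z$.*

*Proof.* Put $m=\lfloor\log_2r\rfloor$. Then $m\ge2$, $2^{2m}\ge r^2/4$, and the factor $2^{C\sqrt{m\log m}}$ in Lemma 2 is at most a fixed power of $\kappa$.

For (a), a point of the slice is determined by $z_1$, $z_2$ and the binary digits of $z_3,\dots,z_{p'-1}$. There are at most $2m$ such digits. Apply Lemma 2, supplying literals by (P2) and rulers by (P3).

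For (b), on each slice $b$ is a function of the at most $2m$ binary digits of $z_1,\dots,z_{p'-1}$. Proposition 2 gives one circuit for each slice, and these circuits have the same initial contents. Each initial content has the form $\chi(z_t)$. Build one stack for it by (P1).

For every $s$, run the circuit of slice $s$ on level $s+1$ of these stacks. All slots of that level are occupied if $\sigma>s$, and all are empty if $\sigma<s$. They hold the correct initial contents if $\sigma=s$. Each output at that level therefore equals $\mathbf 1\{\sigma+b(z)\ge s+1\}$. ∎

## EC.4. Lower Bounds in Theorems 1 and 2

### EC.4.1. Reduction to Finitely Many Scenarios

A *scenario* is a fixed value of $\boldsymbol\Lambda$.

**Lemma 4.** *Let $\Omega$ be a set of $S\ge2$ scenarios, let $r>0$, and let $\rho(\mu,\nu)=\sup_{f\in\mathcal H}|\mu f-\nu f|$. Suppose that for every Boolean function on $\Omega$, either it or its complement, call it $b$, admits an $f\in\mathcal H$ with*

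$$
\big|\mathbb E[f(\mathbf X)\mid z]-r\,b(z)\big|\le r/4\qquad\text{for all }z\in\Omega .
$$

*Then the minimax risk over $\mathcal P$ in $\rho$ is at least $c\,r\min\{1,\sqrt{S/n}\}$.*

*Proof.* Let $\mu_\theta$ be the count law when the scenario has distribution $\theta$. Applying the hypothesis to $\mathbf 1\{\theta_z>\theta'_z\}$ gives

$$
\rho(\mu_\theta,\mu_{\theta'})\ge\frac r4\|\theta-\theta'\|_1 .
$$

Projecting a simulator onto the family $\{\mu_\theta\}$ at most doubles its error, up to an arbitrarily small amount. The counts can be simulated from the scenario labels without knowing $\theta$. Finally, the minimax $\ell_1$ risk for estimating a distribution on $S\ge2$ points from $n$ labels is at least $c\min\{1,\sqrt{S/n}\}$. This is a classical consequence of Assouad's lemma (Tsybakov 2009; see also Han et al. 2015). ∎

Apply the lemma to the two scenarios $0$ and $(M,\dots,M)$. The test $\mathbf 1\{x\ne0\}$ works with $r=1$. The test $\|x\wedge u\|_1$ works with $r=A$ when $u$ is large. Hence

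$$
R_{\rm law}\ge cn^{-1/2},\qquad R_{\rm mean}\ge cn^{-1/2}. \tag{7}
$$

### EC.4.2. Extracting Packs from Poisson Counts

Let $5\le p'\le p$. Form $p'$ groups of $\lfloor p/p'\rfloor$ periods, and give any remaining periods mean zero. Put $M'=\lfloor p/p'\rfloor M\ge A/(2p')$. For an integer $k\ge2$, let $\gamma=\lfloor M'/k\rfloor$, and suppose that

$$
\gamma\ge8\sqrt A. \tag{8}
$$

In scenario $z\in\{0,\dots,k-1\}^{p'}$, group $t$ has total mean $\gamma(z_t+\tfrac12)$, divided evenly among its periods. Let $X'_t$ be the total count of that group. Sorting input slots produces the wires $\mathbf 1\{X'_t\ge j\}$ for all $j\le M'$.

The variances of the $X_t'$ sum to at most $A$. By Chebyshev's inequality, with probability at least $1-16A/\gamma^2\ge3/4$,

$$
\big|X'_t-\gamma(z_t+\tfrac12)\big|\le\gamma/4\qquad\text{for all }t. \tag{9}
$$

On this event, $\mathbf 1\{X'_t\ge\gamma u+j\}=\mathbf 1\{z_t\ge u\}$ for $1\le j\le\gamma/4$ and $1\le u<k$. The arrivals thus supply $\lfloor\gamma/4\rfloor$ packs for $z$.

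Let $\Omega$ be a largest slice. Its size $S$ satisfies

$$
k^{p'-1}/p'\le S\le k^{p'-1}.
$$

### EC.4.3. Proof of the Lower Bound in Theorem 1

Take $p'=5$ and $k=\lfloor\sqrt A/200\rfloor$. If $k<2$, then $A$ is bounded and (7) suffices. Otherwise (8) holds, and at least $6k$ packs are available.

For each $w\in\{0,\dots,k-1\}$, use (P2) to produce $\mathbf 1\{z_3=w\}$ and $\mathbf 1\{z_4\ne w\}$. Spread these by (4), using rulers for $z_1$ and $z_2$ respectively. This takes $6k$ packs. We obtain a left array whose only occupied slot is $(z_3,z_1)$, and a right array whose only empty slot is $(z_4,z_2)$.

Let $b$ be a Boolean function on $\Omega$. For every $z'\in\Omega$ with $b(z')=0$, perform a move from left slot $(z'_3,z'_1)$ to right slot $(z'_4,z'_2)$. On the event (9), the OR of the left slots then equals $b(z)$.

This output always lies in $\{0,1\}$, so Lemma 4 applies with $r=1$. Since $S\ge k^4/5\ge cA^2$, the bound follows. ∎

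### EC.4.4. Proof of the Lower Bound in Theorem 2

Put

$$
p_0=5+\lceil\sqrt{\log A}\rceil,\qquad p'=\min\{p,p_0\},\qquad G=(64p'B)^4 .
$$

Both $G$ and $2^{p'}$ are at most $\kappa^C$. If $D<G2^{p'-1}$, then $\psi_{p-1}\le\kappa^Cn^{-1/2}$ and (7) suffices.

Otherwise, let $k\ge2$ be the largest power of two with $Gk^{p'-1}\le D$. Since $p'-1\ge4$ and $D\le A^2$, we have $k\le\sqrt A/(64p'B)$. Hence

$$
\gamma\ge\frac A{4p'k}\ge16B\sqrt A,
$$

and (8) holds. Put $r=\lfloor\gamma/(4B)\rfloor$. Then $Br$ packs are available, and

$$
r\ge\frac A{32p'Bk},\qquad r^2\ge\frac{Gk^{p'-3}}{(32p'B)^2}\ge4k^{p'-3}.
$$

For every $b$ on $\Omega$, Lemma 3(a) gives a slot network whose output lies in $[0,r]$ and equals $r\,b(z)$ on the event (9).

The maximality of $k$ gives $\kappa^{-C}D\le S\le n$. Also $k\le D^{1/(p'-1)}$. Lemma 4 now yields

$$
R_{\rm mean}\ge c\,\frac rA\sqrt{\frac Sn}\ge\kappa^{-C}D^{-1/(p'-1)}\sqrt{\frac Dn}.
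$$

If $p'=p$, this is the claim. If $p'<p$, then $D^{1/(p'-1)}\le e^{2\sqrt{\log A}}\le\kappa^C$, and the claim follows from $\psi_{p-1}\le\sqrt{D/n}$. ∎

## EC.5. Proof of Theorem 3

The first inequality was shown in Section 3.2. If $p>p_0$, the second follows from $W\le2$ and $A^{2/(p+1)}\le\kappa^C$. Assume therefore that $p\le p_0$.

Put $\Delta=A\,d_{\rm mean}(\mu,\nu)$. With $L$ as in Section EC.2.2, let $\zeta$ be the difference of the laws of $\mathbf X\wedge(L-1)$ under $\mu$ and $\nu$. The class $\mathcal F$ is closed under truncation of the input, so $|\zeta F|\le\Delta$ for all $F\in\mathcal F$.

For a finitely supported signed measure of total mass zero, let $\|\cdot\|_*$ be the supremum of its integral over functions that are 1-Lipschitz for $\|\cdot\|_1$. Kantorovich–Rubinstein duality and (2) give

$$
A\,W(\mu,\nu)\le1+\|\zeta\|_* .
$$

### EC.5.1. Control at One Scale

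Let $\gamma_0$ be the smallest power of two with $\gamma_0^{p+1}\ge256B^2(4L)^{p-1}$. Then

$$
\gamma_0\le\kappa^CA^{1-2/(p+1)}. \tag{10}
$$

If $\gamma_0>L$, the theorem follows from $\|\zeta\|_*\le pL$. Otherwise fix a power of two $\gamma\in[\gamma_0,L]$, and put $k=4L/\gamma$ and $r=\lfloor\gamma/(4B)\rfloor$. The choice of $\gamma_0$ gives $r\ge\gamma/(8B)$ and $r^2\ge4k^{p-1}$.

Write $\mathbf e=(1,\dots,1)$ and fix $w\in\{0,\dots,\gamma-1\}^p$. For $x\in\{0,\dots,L-1\}^p$ and $0\le a<\gamma$, define

$$
z^a=\big\lfloor(x+w+a\mathbf e)/\gamma\big\rfloor\in\{0,\dots,k-1\}^p,\qquad\sigma^a=\sum_tz^a_t .
$$

We have $\mathbf 1\{z^a_t\ge u\}=\mathbf 1\{x_t\ge\gamma u-w_t-a\}$. Disjoint input slots and constants therefore supply one pack for each $z^a$. The vectors $z^a$ are nondecreasing in $a$.

Fix a Boolean function $b$. Feed the packs with $r\le a<r+Br$ into the circuit of Lemma 3(b), noting that $r+Br\le\gamma/2$. These packs may disagree. In any case, sort each of the $r$ output groups into a stack, and call the heights $Y_0,\dots,Y_{r-1}$.

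For each $i<r$, use the unused packs $a=i$ and $a=i+\gamma/2$ to form a stack of height

$$
\max\big\{\sigma^{i+\gamma/2},\ \min\{Y_i,\sigma^i+1\}\big\}
=\sigma^{i+\gamma/2}+b(z^i)\,\mathbf 1\{z^i=z^{i+\gamma/2}\}. \tag{11}
$$

To check (11), suppose first that $z^i=z^{i+\gamma/2}$. All packs fed to the circuit then agree, so $Y_i=\sigma^i+b(z^i)$. Otherwise $\sigma^{i+\gamma/2}\ge\sigma^i+1$, and both sides equal $\sigma^{i+\gamma/2}$.

Let $I$ be the indicator of $\{0,\dots,\gamma/2-1\}^p$, and put $\phi(y)=\sum_{i<r}I(y+i\mathbf e)$. Sum (11) over $i$ and subtract $\sum_i\sigma^{i+\gamma/2}$. This shows that

$$
x\longmapsto\sum_zb(z)\,\phi(x+w-\gamma z)
$$

is the difference of two members of $\mathcal F$ on the box. Its integral against $\zeta$ is thus at most $2\Delta$ in absolute value. Choosing $b$ to select first the positive and then the negative terms gives

$$
\sum_{z\in\mathbb Z^p}\Big|\sum_x\zeta(x)\,\phi(x+w-\gamma z)\Big|\le4\Delta .
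$$

Here the terms with $z\notin\{0,\dots,k-1\}^p$ vanish.

Now sum over the $\gamma^p$ choices of $w$. The points $\gamma z-w$ cover $\mathbb Z^p$ exactly once, and $\phi$ has total mass $r(\gamma/2)^p$. Let $\varphi_\gamma$ be the probability kernel proportional to $\phi(-\,\cdot)$. It is supported in $[-\gamma,\gamma]^p$ and satisfies

$$
\gamma\,\|\varphi_\gamma*\zeta\|_1\le2^{p+2}\frac\gamma r\Delta\le2^{p+5}B\Delta. \tag{12}
$$

### EC.5.2. Summing over Scales

Let $\gamma_j=2^j\gamma_0$ for $0\le j\le J$, where $\gamma_J=L$. Put $\zeta_j=\varphi_{\gamma_j}*\cdots*\varphi_{\gamma_0}*\zeta$. Convolution is commutative and contracts $\ell_1$, so $\|\zeta_j\|_1\le\|\varphi_{\gamma_j}*\zeta\|_1$.

Convolution with $\varphi_\gamma$ moves mass by at most $p\gamma$, and $\zeta_J$ is supported in $[-2L,3L]^p$. Consequently

$$
\|\zeta-\zeta_0\|_*\le2p\gamma_0,\qquad
\|\zeta_j-\zeta_{j+1}\|_*\le2p\gamma_j\|\zeta_j\|_1,\qquad
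\|\zeta_J\|_*\le3p\gamma_J\|\zeta_J\|_1 .
$$

By (12),

$$
\|\zeta\|_*\le2p\gamma_0+3p(J+1)2^{p+5}B\Delta .
$$

The factors $p$, $2^p$, $J+1$ and $B$ are all at most $\kappa^C$. Use (10) and divide by $A$. ∎

## EC.6. Proof of Corollary 1

We first bound $R_W$ from below. Put $S_0=\min\{n,A^{p/2}\}$. In Section EC.4.2, take $p'=p$ and $k=\lfloor c_pS_0^{1/p}\rfloor$, where $c_p>0$ depends only on $p$ and is small enough for (8). For large $A$ we have $k\ge2$. Use all $k^p$ scenarios.

Given $b$, let $E_b$ be the union of the boxes (9) with $b(z)=1$. The function $(\gamma/4-\operatorname{dist}_{\ell_1}(x,E_b))_+$ is 1-Lipschitz and takes values in $[0,\gamma/4]$. It equals $\gamma b(z)/4$ on the box of $z$. Lemma 4 gives

$$
R_W\ge c'_p\,S_0^{1/2-1/p}\,n^{-1/2}. \tag{13}
$$

Part (b) follows from (13) and the upper bound in Theorem 2.

For part (a), project any simulator onto $\mathcal P$ in $d_{\rm mean}$ and apply Theorem 3. This gives

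$$
R_W\le\kappa^C\big(2R_{\rm mean}+A^{-2/(p+1)}\big).
$$

When $\alpha<2p/(p+1)$, the additive term is smaller than $n^{-1/p}$ by a power of $A$. In this range (13) gives $R_W\ge c_p'n^{-1/p}$, and Theorem 2 gives $R_{\rm mean}\le C\sqrt{\log A}\,n^{-1/p}$. These three inequalities prove (a). ∎

## References

Arora S, Ge R, Liang Y, Ma T, Zhang Y (2017) Generalization and equilibrium in generative adversarial nets (GANs). *ICML*.

Assadi S, Khanna S, Li Y (2017) On estimating maximum matching size in graph streams. *SODA*.

Bai Y, Ma T, Risteski A (2019) Approximability of discriminators implies diversity in GANs. *ICLR*.

Beaver D, Feigenbaum J (1990) Hiding instances in multioracle queries. *STACS*.

Behrend FA (1946) On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32.

Berkowitz SJ (1982) On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

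Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities*. Oxford University Press.

Cook J, Mertz I (2024) Tree evaluation is in space $O(\log n\cdot\log\log n)$. *STOC*.

Dudley RM (1969) The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.* 40.

Gál A, Robere R (2020) Lower bounds for (non-monotone) comparator circuits. *ITCS*.

Han Y, Jiao J, Weissman T (2015) Minimax estimation of discrete distributions under $\ell_1$ loss. *IEEE Trans. Inform. Theory* 61.

Huang D, Jiang T, Wang H (2026) Wasserstein convergence rates for empirical measures of point processes. arXiv:2604.23928.

Lam H (2016) Advanced tutorial: Input uncertainty and robust analysis in stochastic simulation. *Winter Simulation Conference*.

Mandelbaum A, Massey WA, Reiman MI (1998) Strong approximations for Markovian service networks. *Queueing Systems* 30.

Mayr EW, Subramanian A (1992) The complexity of circuit value and network stability. *J. Comput. System Sci.* 44.

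Oreshkin BN, Régnard N, L'Ecuyer P (2016) Rate-based daily arrival process models with application to call centers. *Operations Research* 64.

Potechin A (2017) A note on amortized branching program complexity. *CCC*.

Robere R, Zuiddam J (2021) Amortized circuit complexity, formal complexity measures, and catalytic algorithms. *FOCS*.

Ruzsa IZ, Szemerédi E (1978) Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation*. Springer.

Zheng Y, Zheng Z, Zhu T (2020) A doubly stochastic simulator with applications in arrivals modeling and simulation. arXiv:2012.13940.
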